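# A SHORT PROOF OF THE LINH–PENOT THEOREM ON COLINFINE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linh and Penot characterized colinfine functions, a nonsmooth version of pseudolinear functions, by means of a normalized generalized derivative. We prove their theorem by one maximization on a segment and one comparison at two distant points. For a radially continuous function on a convex set, with a generalized derivative linear in the direction, the proof shows that their three sign conditions already make the function colinfine, so that their assumption on level sets can be dropped. When the set is open and the derivative never vanishes, that assumption can instead replace one of the three conditions.

**Key words:** *colinfine function, generalized derivative, level set, pseudolinear function, Rolle's theorem*

**Mathematics Subject Classification:** *26B25, 49J52, 90C26*

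## 1 Introduction

Functions which are pseudoconvex and pseudoconcave at the same time arise in fractional programming and have been studied in [1], [2], [6], [7], [8], [11], among other works. For a differentiable function $f$ on an open convex set, this property means that $f(w)-f(x)$ always has the sign of $f'(x)(w-x)$. If the gradient never vanishes, the property can be read from its direction. This direction is constant on each level set, and constant everywhere when the domain is the whole space (see [1, Theorems 4.13, 4.14], [6]).

Linh and Penot [9] replaced the derivative by a bifunction $h$ and called the functions with the above sign property *$h$-colinfine*. Their main result, [9, Theorem 3.15], extends the gradient criterion to radially continuous functions on open convex sets. In it, $h(x,\cdot)$ is a nonzero continuous linear form subject to three sign conditions $(E_0)$, $(H^+)$, $(H^-)$, recalled in section 2. Their proof, the only earlier one we know for this statement, transfers the hypotheses to lines and applies a one-dimensional lemma proved by a case analysis [9, Lemma 3.14]. It also relies on a monotonicity result and on a study of the kernels of the forms $h(x,\cdot)$ [9, Propositions 3.4, 3.13].

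The aim of this note is to prove the whole theorem without these steps. The three sign conditions force $f$ to attain its maximum on a segment $[x,w]$ at $w$ whenever $h(x,w-x)>0$. This gives the sufficiency statements at once, with no use of level sets. The necessity statement follows by evaluating $f$ at two opposite distant points. Both arguments are in section 3. In section 4, which the proof does not need, we show that in the setting of the theorem the level set assumption is equivalent to $(E_0)$, given $(H^+)$ and $(H^-)$.

The first argument is that of Rolle's theorem. Extrema on segments are a classical tool in generalized convexity ([3], [4]), and we claim no novelty for the tool or for the differentiable case. The closest results start from stronger information. The criteria of [7] and [9, Corollary 3.10] assume both $(E_0)$ and its converse. Ivanov [5, Theorem 6] uses $(E_0)$ alone, but for differentiable functions already known to be semistrictly quasilinear. The second argument is a variant of the observation, used in [9], that nonparallel level hyperplanes meet; see also [10] for quasiaffine functions. We use half-spaces instead of hyperplanes, which also covers the case of opposite normals.

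## 2 Colinfine Functions and Sign Conditions

Throughout, $X$ is a real normed space with dual $X^*$, $C$ is a nonempty convex subset of $X$, and $f:C\to\mathbb R$. We say that $f$ is *radially continuous* if its restriction to each segment of $C$ is continuous. Closed and open segments are written $[x,w]$ and $]x,w[$.

A map $\ell:C\to X^*$ is given, and $h(x,u):=\ell(x)(u)$ plays the role of a derivative of $f$. No regularity of $\ell$ with respect to $x$ is assumed. When $\ell$ does not vanish, we write
$$\nu(x):=\ell(x)/\|\ell(x)\|.$$

**Definition 2.1** ([9])**.** The function $f$ is *$h$-colinfine* if, for all $w,x\in C$,
$$h(x,w-x)>0\ \Longrightarrow\ f(w)>f(x),\tag{2.1}$$
$$h(x,w-x)<0\ \Longrightarrow\ f(w)<f(x),\tag{2.2}$$
$$h(x,w-x)=0\ \Longrightarrow\ f(w)=f(x).\tag{$E_0$}$$

The other two sign conditions of [9] are weak forms of (2.1) and (2.2). They are required for all $w,x\in C$:

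$(H^+)$ If $h(x,w-x)>0$, then $f(z)>f(x)$ for some $z\in\,]x,w[$.

$(H^-)$ If $h(x,w-x)<0$, then $f(z)<f(x)$ for some $z\in\,]x,w[$.

Passing from $(f,h)$ to $(-f,-h)$ preserves $(E_0)$, exchanges $(H^+)$ with $(H^-)$, and exchanges (2.1) with (2.2).

## 3 Characterization of Colinfine Functions

The theorem rests on two independent propositions. In the first one, $C$ need not be open and $\ell$ may vanish.

**Proposition 3.1.** *If $f$ is radially continuous on the convex set $C$ and satisfies $(E_0)$, $(H^+)$ and $(H^-)$, then $f$ is $h$-colinfine.*

*Proof.* By symmetry, it suffices to prove (2.1). Let $h(x,w-x)>0$, and let $m$ maximize $f$ on $[x,w]$. By $(H^+)$, we have $f(m)>f(x)$, so $(E_0)$ gives $h(m,x-m)\neq0$. Since $m$ is a maximizer, $(H^+)$ at $m$ rules out $h(m,x-m)>0$. Hence $h(m,x-m)<0$.

If $m\neq w$, then $w-m$ is a negative multiple of $x-m$. Thus $h(m,w-m)>0$, and $(H^+)$ contradicts the maximality of $f(m)$. Therefore $m=w$ and $f(w)>f(x)$. □

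**Proposition 3.2.** *If $C=X$, if $\ell$ does not vanish and if $f$ is $h$-colinfine, then $\nu$ is constant.*

*Proof.* Suppose that $\nu(x)\ne\nu(w)$. There is some $u\in X$ with
$$\ell(x)(u)>0>\ell(w)(u).\tag{3.1}$$
Indeed, either $\nu(w)=-\nu(x)$, and any $u$ with $\ell(x)(u)>0$ will do, or the two forms are linearly independent, and $(\ell(x),\ell(w))$ maps $X$ onto $\mathbb R^2$.

For $t>0$ large enough, we then have
$$h(x,tu-x)>0>h(w,tu-w),\qquad h(x,-tu-x)<0<h(w,-tu-w).$$
By (2.1) and (2.2), this yields $f(x)<f(tu)<f(w)<f(-tu)<f(x)$, which is absurd. □

**Theorem 3.3** (Linh and Penot [9, Theorem 3.15])**.** *Let $C$ be open and convex, let $f$ be radially continuous, and let $h(x,\cdot)=\ell(x)\in X^*\setminus\{0\}$ for all $x\in C$. Assume $(E_0)$, $(H^+)$ and $(H^-)$.*

(a) *If $\nu$ is constant on each level set of $f$, then $f$ is $h$-colinfine.*

(b) *When $C=X$, the function $f$ is $h$-colinfine if, and only if, $\nu$ is constant on $X$.*

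*Proof.* Proposition 3.1 gives (a) and the "if" part of (b). Proposition 3.2 gives the "only if" part. □

**Remark 3.4.** (a) The proof gives more than the statement. The assumption on $\nu$ in (a) is not used, and under the hypotheses of (b) both of the equivalent properties always hold.

(b) The proof of Proposition 3.1 uses only that $h(x,\cdot)$ is odd and positively homogeneous. It is therefore valid for such bifunctions on a convex subset of any real vector space.

Radial continuity cannot be omitted from Proposition 3.1, nor can the assumption $C=X$ from Proposition 3.2.

**Example 1.** On $\mathbb R$, let $h(x,u):=u$, and let $f(x):=x$ for rational $x$ and $f(x):=x+1$ otherwise. Condition $(E_0)$ is trivial. Conditions $(H^+)$ and $(H^-)$ hold because $f(x+r)-f(x)=r$ for every rational $r$. However, $f(\sqrt2)>f(2)$, so (2.1) fails.

**Example 2.** Consider the classical function $f(x):=x_2/x_1$ on $C:=\{x\in\mathbb R^2:x_1>0\}$, with $\ell:=f'$. It is $h$-colinfine, since $h(x,w-x)=(w_1/x_1)(f(w)-f(x))$. For the Euclidean norm, $\nu(x)=(-x_2,x_1)/\|x\|$, which is not constant.

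## 4 The Role of Level Sets

For $C$ open, let $D_+f(x,u)$ and $D^+f(x,u)$ be the lower and upper limits of $t^{-1}(f(x+tu)-f(x))$ as $t\to0_+$. The statement in [9] mentions, in parentheses, the particular case
$$D_+f\le h\le D^+f.\tag{4.1}$$
These inequalities imply $(H^+)$. Indeed, if $h(x,w-x)>0$, then $D^+f(x,w-x)>0$, so that $f(x+t(w-x))>f(x)$ for some $t\in\,]0,1[$. They imply $(H^-)$ in the same way. They do not imply $(E_0)$, as the next example shows.

**Example 3.** On $\mathbb R^2$, let $f(x):=x_1+x_2^2$ and $\ell:=f'$. Then $\ell$ does not vanish and (4.1) holds, but $(E_0)$ fails for $x=(0,0)$ and $w=(0,1)$.

Nevertheless, the theorem stays true if (4.1) is read as a substitute for all three sign conditions, because the level set assumption can take the place of $(E_0)$. In the implication (c)⇒(a) below, the choice of $y$ adapts the level crossing argument of [9, Lemma 3.14], and the final perturbation is a standard device (compare [9, Proposition 3.16]). The implication (a)⇒(c) is [9, Proposition 3.13(c)], which we prove again directly.

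**Proposition 4.1.** *Let $C$ be open and convex, let $f$ be radially continuous, and suppose that $\ell$ does not vanish. Under $(H^+)$ and $(H^-)$, the following are equivalent:*

(a) *$f$ is $h$-colinfine;*

(b) *$(E_0)$ holds;*

(c) *$\nu$ is constant on each level set of $f$.*

*Proof.* The equivalence of (a) and (b) follows from Definition 2.1 and Proposition 3.1.

(a)⇒(c) Let $f(w)=f(x)$, so that $h(x,w-x)=0$. If $\nu(w)\ne\nu(x)$, choose $u$ as in (3.1) and $t>0$ with $z:=w+tu\in C$. Then $h(x,z-x)>0>h(w,z-w)$. Hence $f(x)<f(z)<f(w)$, a contradiction.

(c)⇒(a) Suppose that $h(x,w-x)>0$ and $f(w)\le f(x)$. By $(H^+)$, there is $z\in\,]x,w[$ with $f(z)>f(x)$. By radial continuity, there is a point $y$ of $[z,w]$ nearest to $z$ at which $f(y)=f(x)$, and $f>f(y)$ on $]z,y[$. Now $\nu(y)=\nu(x)$, and $z-y$ is a negative multiple of $w-x$. Thus $h(y,z-y)<0$, which contradicts $(H^-)$. This proves (2.1). Since (c) is preserved on passing to $(-f,-h)$, we also get (2.2).

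Finally, let $h(x,w-x)=0$ and pick $u$ with $\ell(x)(u)>0$. For small $t>0$, the points $w\pm tu$ lie in $C$, and (2.1), (2.2) give $f(w-tu)<f(x)<f(w+tu)$. Letting $t\to0_+$, we obtain $f(w)=f(x)$. □

**Corollary 4.2.** *Theorem 3.3 remains true if $(E_0)$ is removed from its hypotheses. In particular, it remains true if $(E_0)$, $(H^+)$ and $(H^-)$ are replaced by (4.1).*

*Proof.* Assertion (a) and the "if" part of (b) follow from Proposition 4.1. The "only if" part is Proposition 3.2. □
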